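# Concurrent Planning and Execution with Measurements: A Logarithmic Approximation for Independent Markov Search Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that starts to act before it has a complete plan must decide what to search and when to commit. What it learns while searching should influence both decisions. The metareasoning model that includes such measurements has so far been solved efficiently only when measurements and early commitments are confined to the first few time steps. We give an approximation guarantee without that restriction.

Suppose the search processes are independent, explicitly given Markov decision processes, and the agent moves through an explicit graph with $T$ time steps and at most $m$ positions per step. Our algorithm shuffles the processes and computes the best policy that takes them in that order and never returns to one. It runs in polynomial time, and its expected success probability is within a factor $O(\log(mT))$ of optimal. If $T\le 2^{(\log m)^{1-\varepsilon}}$ for a fixed $\varepsilon>0$, the factor is $O(\log m/\log\log m)$. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm improves on this order. The algorithm covers the prefix trees of the original model, whereas the hardness result uses general graphs.

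## 1 Introduction

A search often reveals a good deal before it reveals a plan. Consider a delivery van that is approaching a fork and cannot afford to stop. The planner has one partial plan for each road, and neither can be completed before the fork. A short look at each may nonetheless show that one will be easy to finish and the other hopeless. That look produces no plan, but it is the best use of the remaining time, because it decides which road to take.

Elboher et al. (2023) formalized acting during search as a metareasoning problem called Concurrent Planning and Execution (CoPE). In CoPE, an unfinished search reports only that it is unfinished, so the van's reasoning cannot be expressed. When Coles et al. (2024) built a planner on the model, they identified this as a central obstacle: early estimates are unreliable, and acting on them can be fatal. They therefore added measurements, obtaining a POMDP called CoPEM. They solved a case with one informative computation and noted that their method grows exponentially with further measurements and dispatch decisions. To our knowledge, no approximation guarantee was known for CoPEM.

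The difficulty is that all searches steer the same agent. An optimal policy may keep many searches half finished and base each irreversible action on their joint state.

Our main contribution is to show that, for independent searches, remembering a single search costs only a logarithmic factor. The searches can even be taken in random order, and the best such policy is found by a small dynamic program (Theorem 4). There is no restriction on the number of measurements or dispatch decisions, and deadlines may be unknown. The same algorithm handles reversible actions and states that can be reached in several ways.

We then show that, in this generality, a more elaborate polynomial-time algorithm cannot do much better. Under a standard complexity hypothesis, our ratio is optimal up to a constant for short horizons, and up to a $\log\log$ factor in general (Theorem 6). Finally, we show that fixing the execution schedule in advance can lose a factor linear in the number of searches (Theorem 7).

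As in the earlier models, the world is deterministic, the probabilities are known, and metareasoning time is not charged to the clock. The results are theoretical, and we report no experiments.

## 2 Background

Shperberg et al. (2019) modeled a planner as $n$ processes competing for one processor. Process $i$ has a random search time and a random deadline. The objective is to maximize the probability that some process delivers a plan in time.

CoPE gives each process a prefix $H_i$ of base-level actions, which may be executed during search. Departing from $H_i$ invalidates process $i$. A process is *timely* if both its computation and the execution of $H_i$ are complete by its *induced deadline*. Elboher et al. (2023) show that CoPE is NP-hard and solve two known-deadline cases in pseudo-polynomial time. Those algorithms, and their execution-focused heuristics, choose an *initiation function*, which fixes in advance the actions to execute and their start times.

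In CoPEM, each computation also returns an observation that updates the distributions. Coles et al. (2024) allow dependence between processes in the definition, and assume independence in their algorithm. We assume it throughout.

### Bandits and Stochastic Probing

Without execution, the problem resembles a finite-horizon Markovian bandit, for which constant-factor approximations are known (Gupta et al. 2011; Ma 2018). When rewards are martingales, policies that never return to an arm lose only a constant factor (Farias and Madan 2011), even if the order of the arms is imposed (Guha and Munagala 2013). Without that assumption they can lose an unbounded factor (Gupta et al. 2011). These results do not cover an adaptively chosen route that determines the rewards of all arms.

The closest result with a shared decision is due to Gupta, Nagarajan, and Singla (2017). They probe independent Bernoulli elements and then choose one of $W$ linear objectives, obtaining an $O(\log W)$ approximation. Their separation of single large elements from a concentrated remainder also underlies our analysis. Here, however, each element is a controlled Markov chain that can be resumed at any time, and irreversible decisions are made throughout the run.

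### Hardness of Finding Bicliques

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) concerns 3CNF formulas with $\nu$ variables, each occurring in at most $d$ clauses. It asserts that, for some constants $d,\delta,\epsilon>0$, no randomized $O(2^{\delta\nu})$-time algorithm distinguishes satisfiable formulas from those in which less than a $1-\epsilon$ fraction of the clauses can be satisfied.

We use the following result of Chalermsook et al. (2020), as stated by Manurangsi (2023, Theorem 23 of the arXiv version).

**Theorem 1.** *Given $d$ and $\epsilon$, there is $\gamma>0$ such that, for every sufficiently large $g$, a randomized reduction maps such formulas to bipartite graphs with $m=2^{\Theta(\nu/\sqrt g)}$ vertices, in time $m^{O(1)}$. The hidden constants do not depend on $g$. With probability at least $2/3$, a satisfiable formula gives a graph containing $K_{b,b}$ with $b\ge m^{\gamma/\sqrt g}$, and a formula of the second kind gives a graph with no $K_{g,g}$.*

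## 3 Concurrent Planning and Execution with Markov Processes

We describe execution by a graph and each search by its own Markov decision process.

**Definition 1.** A *Markov CoPE* instance consists of the following, all listed explicitly.

1. An *execution graph* with layers of positions $Z_0=\{z_0\},Z_1,\dots,Z_T$, each of size at most $m$. Moves $z\to z'$ go from one layer to the next. Every position is reachable from $z_0$, and every position outside $Z_T$ has a move.
2. Processes $1,\dots,n$. Process $i$ has a finite state set and an initial state $s_i^0$. In each state $s$ it offers one or more *computations* $c$, with rational transition probabilities $P_i(s'\mid s,c)$.
3. For each process state $s$, a *timely set* $\Gamma(s)$ of positions. It is closed under taking predecessors, and is empty for initial states.

In each time unit the agent chooses one move and at most one computation. The chosen process makes a transition, using fresh randomness, and the agent observes its new state. The other processes do not change. A process in state $s$ is *timely* when the agent's position lies in $\Gamma(s)$. The agent succeeds if some process is ever timely.

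We write $\mathrm{OPT}$ for the maximum success probability over all policies. We take $m,T\ge2$, and logarithms are to base 2.

The set $\Gamma(s)$ contains the positions from which the plan held in state $s$, if any, can still be carried out. Such a set is always closed under predecessors. In particular, a process can become timely only when it receives a computation.

> **Example 1.** The van reaches the fork after two minutes. Each road takes four more, and both induced deadlines are at minute six. Each of the two searches needs either five or twenty minutes, with equal probability. In CoPE, nothing is learned before the fork, so the optimal success probability is $0.5$.
>
> Now let the first minute of a search reveal its length. The van runs search 1 for a minute. If that search is short, the van continues it and takes road 1. Otherwise it switches to search 2 and takes road 2. This succeeds with probability $0.5+0.5\cdot0.5=0.75$.

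### Formulating CoPEM as Markov CoPE

Suppose that the processes of a CoPEM instance, including their observations, are mutually independent. Let $T$ be the largest possible induced deadline.

Merge the prefixes $H_i$ into a tree and subdivide each action into unit steps. A position is a point of this tree together with a time. A move advances one step, or waits between actions. Thus $m\le nT+1$.

The state of a process is its own belief state. If process $i$ has terminated with induced deadline $d$, its timely set consists of the positions from which the agent can be at the end of $H_i$ at time $d$. All other timely sets are empty.

Definition 1 also permits graphs of world states that are not trees, and plans whose starting state is discovered during search. Its one restriction on measurements, besides independence, is that the belief states of each individual process are listed. The joint belief space is still exponentially large.

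## 4 One-Pass Policies

**Definition 2.** A *one-pass policy* for an order of the processes keeps a current process, initially the first. It gives computations only to the current process. At any moment it may discard that process and take the next one, which costs no time.

Both the moves and the discards may depend on observations. Let $i^+$ be the process after $i$. Let $V(i,s,z)$ be the best success probability of a one-pass policy at position $z$, with current process $i$ in state $s$. Then $V(i,s,z)=1$ if $z\in\Gamma(s)$, and $V(i,s,z)=0$ if $z\in Z_T\setminus\Gamma(s)$. Otherwise,

$$
V(i,s,z)=\max\Big\{V(i^+,s^0_{i^+},z),\ \ \max_{z\to z'}V(i,s,z'),\ \ \max_{z\to z',\,c}\sum_{s'}P_i(s'\mid s,c)\,V(i,s',z')\Big\},\tag{1}
$$

where the first term is $0$ for the last process. This is the Bellman equation of a finite acyclic MDP. Hence randomized or history-dependent one-pass policies do no better.

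The algorithm **Shuffle-DP** draws a uniformly random order, evaluates Equation 1, and follows the maximizing choices. The number of arithmetic operations is proportional to the number of moves times the total size of the transition tables. We write $\mathrm{ALG}$ for the success probability of the resulting policy. It is a function of the order.

The analysis rests on two lemmas. The first bounds what can be gained from processes that have received little computation. The second shows that choosing the route adaptively can exploit only a few unusually promising processes.

### The Value of Unstarted Processes

We may assume $T=2^L-1$, by appending single-position layers that lie in no timely set. Put

$$t_k=2^k-1\quad(0\le k\le L),\qquad t_{-1}=0,\qquad a_k=\lfloor 2^{k-2}\rfloor .$$

*Epoch* $k$ runs from $t_k$ to $t_{k+1}$, for $0\le k<L$. The *age* of a process is the number of computations it has received. We include the age in the state.

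Generate the random order by sorting independent uniform numbers $x_i\in[0,L)$, and call $\lfloor x_i\rfloor$ the *class* of process $i$. Epochs and classes are used only in the analysis.

Fix $x=(x_1,\dots,x_n)$. Let $G_k(z)=V(i,s_i^0,z)$ for the first process $i$ of class greater than $k$, and let $G_k(z)=0$ if there is none. Thus $G_{-1}(z_0)=\mathrm{ALG}$. By Equation 1, $G_k(z)$ is nonincreasing in $k$ and along moves.

For $z\in Z_{t_k}$ with $0\le k<L$, define

$$\Delta(z)=\min\{G_{k-1}(y): y\in Z_{t_{k-1}},\ z\text{ is reachable from }y\}-G_k(z).$$

Then $0\le\Delta(z)\le \mathrm{ALG}$. If a route visits $y_k$ at time $t_k$ for each $k$, telescoping gives

$$\sum_{k<L}\Delta(y_k)\le \mathrm{ALG}.\tag{2}$$

For $z\in Z_{t_k}$, set a price $\lambda(z)=2^{5-k}\Delta(z)$ per computation. If $i$ has class $k$ and $s$ has age at most $a_k$, define

$$
\begin{aligned}
\varphi_i^z(s)&=\big(V(i,s,z)-G_k(z)-4\Delta(z)\big)^+,\\
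h_i^z(s)&=\max\Big\{\varphi_i^z(s),\ \max_c\sum_{s'}P_i(s'\mid s,c)\,h_i^z(s')-\lambda(z)\Big\}.
\end{aligned}
$$

In all other cases both functions are $0$. Here $\varphi_i^z$ is the surplus, above a threshold, of having process $i$ as the current process at $z$. The function $h_i^z$ is the best expected surplus net of computation costs. Thresholds and prices of this kind are classical in optimal search and stopping (Weitzman 1979; Samuel-Cahn 1984).

**Lemma 2.** *For every $x$, every $k<L$ and every $z\in Z_{t_k}$, we have $\sum_i h_i^z(s_i^0)\le4\Delta(z)$.*

This lemma and all subsequent results are proved in the appendix.

### Few Processes Stand Out

An optimal policy chooses its position after seeing the process states, so a bound in expectation for each fixed position is not enough. We obtain a strong tail bound by setting a few processes aside.

**Lemma 3.** *Let $\lambda\ge0$, and let $f_i\ge0$ be functions on the process states such that*

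$$\sum_{s'}P_i(s'\mid s,c)f_i(s')\le f_i(s)+\lambda\qquad\text{for all }i,s,c.$$

*Run any policy until time $t$, and let $\mu\ge\sum_i f_i(s_i^0)+\lambda t$. Let $X$ be the sum of the current values of the $f_i$ after the $r$ largest are removed. Then $\mathbb E[X^{r+1}]\le\mu^{r+1}$. Consequently, $\mathbb E[(X-\eta\mu)^+]\le\mu\eta^{-r}$ for every $\eta\ge1$.*

The proof uses elementary symmetric polynomials, as in the tail bounds of Schmidt, Siegel, and Srinivasan (1995).

### The Approximation Guarantee

**Theorem 4.** *For every Markov CoPE instance and every $\eta\ge2$, Shuffle-DP satisfies*

$$\mathrm{OPT}\le O\!\Big(\eta\log T+\frac{\log m}{\log\eta}\Big)\cdot\mathbb E[\mathrm{ALG}],$$

*with an absolute hidden constant. Its approximation ratio is therefore $O(\log(mT))$. For each fixed $\varepsilon>0$, the ratio is $O(\log m/\log\log m)$ on instances with $T\le2^{(\log m)^{1-\varepsilon}}$.*

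The proof follows an optimal policy and marks the periods during which a process is unusually promising or has used a large share of the time. Only logarithmically many such periods overlap. The random order selects a disjoint collection of them, and the losses in $G$ over disjoint periods telescope. The two lemmas bound the value that a process can accumulate before it is marked.

The ratio does not depend on the number of belief states or observations. Also, $\mathrm{ALG}$ is computed exactly and never exceeds $\mathrm{OPT}$. So if the ratio is $\rho$, the best of $O(\rho\log(1/\delta))$ shuffles achieves $\mathrm{OPT}/(2\rho)$ with probability at least $1-\delta$.

**Corollary 5.** *For CoPEM with $n$ independent processes and horizon $T$, Shuffle-DP has expected approximation ratio $O(\log(nT))$. Its running time is polynomial in $n$, $T$, and the sizes of the belief-state models of the individual processes.*

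## 5 Limits on Approximation

Shuffle-DP forgets almost everything it has seen. Nevertheless, no efficient algorithm has a substantially better worst-case guarantee, even with a faster planner.

**Theorem 6.** *Assume Gap-ETH. No randomized polynomial-time algorithm for controlling the agent achieves ratio $o(\log m/\log\log m)$ for Markov CoPE, even when $T$ is polylogarithmic in $m$. For any fixed integer $c\ge0$, this remains true if the algorithm may perform $\lceil\log m\rceil^c$ computations per time unit while $\mathrm{OPT}$ is limited to one.*

Under Gap-ETH, the best polynomial-time ratio is thus $\Theta(\log m/\log\log m)$ on instances with $T\le2^{(\log m)^{1-\varepsilon}}$, for each fixed $0<\varepsilon<1$.

The reduction labels the edges of a biclique instance at random, following Manurangsi's (2023) reduction for the VC and Littlestone dimensions. In the resulting instances, search reveals where a plan starts, and several routes lead to that place. They are not prefix-tree instances. For prefix trees we prove unconditional limits on two classes of policies.

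**Theorem 7.** *Each of the following holds on an infinite family of CoPEM instances with independent processes, known induced deadlines, prefixes of length two, and $\mathrm{OPT}\ge(1-1/e)^2$.*

1. *Every policy with a fixed initiation function succeeds with probability at most $1/n$.*
2. *Every one-pass policy, for every order, succeeds with probability $O(\log\log(nT)/\log(nT))$.*

The first part shows that execution must respond to measurements. The second shows that Corollary 5 is tight for one-pass policies up to a $\log\log$ factor. It adapts a construction familiar from online selection (Babaioff, Immorlica, and Kleinberg 2007).

## 6 Conclusion

Measurements let a planner choose its commitments on evidence, but they also make every commitment depend on the joint state of all its searches. For independent, explicitly modeled searches, we showed that an executive can follow one search at a time, in random order, and remain within a logarithmic factor of optimal. On general execution graphs with short horizons, its ratio is the best achievable in polynomial time, up to a constant and assuming Gap-ETH.

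It remains open whether prefix trees admit a constant ratio. By Theorem 7, this would require going beyond one-pass policies. A $\log\log$ gap also remains for long horizons. Dependent processes, and processes that split as the search tree grows, are outside our model. Finally, the constants in the analysis are large, so the practical value of Shuffle-DP must be tested in a planner.

## APPENDIX

## A Proofs

### Proof of Lemma 2

Write $\Delta=\Delta(z)$, $\lambda=\lambda(z)$ and $b=t_k-t_{k-1}$. Note that $a_k\le b/2$. Only processes of class $k$ contribute to the sum, and all sums below range over them.

For such a process $i$, follow the maximizing choices in the definition of $h_i^z$, starting from $s_i^0$ and stopping when $h_i^z=\varphi_i^z$. Call this the *trial* of $i$. It uses a random number $n_i\le a_k$ of computations and ends with a random surplus $\Phi_i$, the final value of $\varphi_i^z$. By construction,

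$$h_i^z(s_i^0)=\mathbb E[\Phi_i]-\lambda\,\mathbb E[n_i].$$

Let $C=\sum_i\mathbb E[n_i]$ and $\alpha=\min\{1,b/(4C)\}$, with $\alpha=1$ if $C=0$. Let $y$ attain the minimum in the definition of $\Delta$.

Consider the following randomized one-pass policy from $y$. It travels to $z$ along a fixed route, which takes $b$ time units, and meanwhile goes through class $k$ in order.

- On coming to process $i$, it ends the scan if more than $b/2$ computations have been used.
- Otherwise, it runs the trial of $i$ with probability $\alpha$.
- If the trial gives $\Phi_i>0$, it *adopts* $i$: it ends the scan and keeps $i$ as the current process.

The scan uses at most $b/2+a_k\le b$ computations, so it ends by the time the agent reaches $z$. From $z$ the policy continues optimally, starting with the adopted process if there is one, and with the classes above $k$ otherwise.

Define the *gain* as $V(i,s,z)-G_k(z)$ if $i$ is adopted in state $s$, and as $0$ if no process is adopted. The policy succeeds with probability at least $G_k(z)+\mathbb E[\text{gain}]$. It also succeeds with probability at most $G_{k-1}(y)=G_k(z)+\Delta$. Hence $\mathbb E[\text{gain}]\le\Delta$.

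An adoption has gain greater than $4\Delta$, so an adoption occurs with probability at most $1/4$. This also holds when $\Delta=0$, since the probability is then $0$.

The expected number of computations in the scan is at most $\alpha C\le b/4$. So more than $b/2$ are used with probability at most $1/2$.

Each process is therefore tried with probability at least $\alpha/4$, and this event is independent of the outcome of its own trial. Adopting $i$ gains at least $\Phi_i$. It follows that $\Delta\ge(\alpha/4)\sum_i\mathbb E[\Phi_i]$.

If $C=0$, this proves the lemma. Otherwise $k\ge2$ and $b=2^{k-1}$, so

$$\sum_i\mathbb E[\Phi_i]\le\frac{4\Delta}{\alpha}\le4\Delta+\frac{16\Delta C}{b}=4\Delta+\lambda C .$$

Subtracting $\lambda C$ completes the proof. ∎

### Proof of Lemma 3

Let $Q_j(u)$ be the sum, over ordered $j$-tuples of distinct processes, of the product of their $f$-values at time $u$. Set $Q_0=1$ and $\mu_u=\sum_if_i(s_i^0)+\lambda u$. We show by induction on $u$ that $\mathbb E[Q_j(u)]\le\mu_u^j$ for all $j$. This is clear for $u=0$.

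Suppose process $i$ receives the next computation and moves from $s$ to $s'$. Then $Q_j$ changes by

$$j\,\big(f_i(s')-f_i(s)\big)\,Q_{j-1}^{-i}(u),$$

where $Q_{j-1}^{-i}$ omits the tuples containing $i$. The conditional expectation of this change is at most $j\lambda Q_{j-1}(u)$. The same bound holds if no computation is made. Hence

$$\mathbb E[Q_j(u+1)]\le\mu_u^j+j\lambda\mu_u^{j-1}\le(\mu_u+\lambda)^j .$$

At time $t$, removing any $r$ or fewer processes leaves a total $f$-value of at least $X$. Summing over the last entry of a tuple gives $Q_j(t)\ge XQ_{j-1}(t)$ for $1\le j\le r+1$. Thus $X^{r+1}\le Q_{r+1}(t)$, which proves the first claim.

If $\mu>0$, the second claim follows from $(X-\eta\mu)^+\le X^{r+1}/(\eta\mu)^r$. If $\mu=0$, then $X=0$ almost surely. ∎

### Proof of Theorem 4

Fix a deterministic optimal policy $\pi^*$. After its first success, let it continue to move but make no more computations. Then at most one process is ever timely. Write $s_i(t)$ and $z(t)$ for the states and position in its run, and put $y_k=z(t_k)$. The run is independent of $x$.

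A bar denotes the average over $x$, as in $\bar h_i^z$, $\bar\lambda(z)$ and $\bar\Delta(z)$. Put

$$\mathcal A=\mathbb E[\mathrm{ALG}],\qquad r=\Big\lceil\frac{\log(mL)}{\log\eta}\Big\rceil,\qquad N=2r+14 .$$

The definition of $h$ gives the following inequality for each $x$, and hence for the averages:

$$\sum_{s'}P_i(s'\mid s,c)\,\bar h_i^z(s')\le\bar h_i^z(s)+\bar\lambda(z)\qquad\text{for all }i,s,c.\tag{3}$$

Averaging Equation 2 gives $\sum_k\bar\Delta(y_k)\le\mathcal A$ on every run.

**Step 1: Marked processes.** For $1\le k<L$, let $A_k$ consist of

- the $r$ processes with the largest values $\bar h_i^{y_k}(s_i(t_k))$, with ties broken by index (all processes, if $n<r$), and
- the processes whose age at time $t_k$ exceeds $a_k$.

Set $A_0=A_L=\emptyset$. Since $a_k+1>2^{k-2}$ and $t_k<2^k$, we have $|A_k|\le r+3$. Because we used averaged functions, the sets $A_k$ do not depend on $x$.

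Let

$$Y_k=\sum_{i\notin A_k}\bar h_i^{y_k}(s_i(t_k)).$$

Fix $k\ge1$ and $z\in Z_{t_k}$. Apply Lemma 3 to the functions $\bar h_i^z$ at time $t_k$, and call the resulting sum $X(z)$. Lemma 2 and the bound $\bar\lambda(z)t_k\le32\bar\Delta(z)$ allow us to take $\mu=36\bar\Delta(z)\le36\mathcal A$. On every run,

$$Y_k\le X(y_k)\le36\eta\bar\Delta(y_k)+\sum_{z\in Z_{t_k}}\big(X(z)-36\eta\bar\Delta(z)\big)^+ .$$

The last sum has expectation at most $36\mathcal A\,m\eta^{-r}\le36\mathcal A/L$. For $k=0$, Lemma 2 gives $Y_0\le4\bar\Delta(z_0)$. Therefore

$$\sum_{k<L}\mathbb E[Y_k]\le36(\eta+1)\mathcal A.\tag{4}$$

**Step 2: Episodes.** For $0\le k<L$ and $i\notin A_k$, let $\tau_{ik}$ be the first time $t\in[t_k,t_{k+1}]$ at which one of the following holds:

- (a) process $i$ is timely;
- (b) $t<t_{k+1}$, process $i$ has age $a_k$, and $\pi^*$ gives it the next computation;
- (c) $t=t_{k+1}$ and $i\in A_{k+1}$.

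If there is no such time, put $\tau_{ik}=\infty$. Since $\pi^*$ is deterministic, $\tau_{ik}$ is a stopping time.

If $\tau_{ik}$ is finite, the *episode* $(i,k)$ *opens* at that time. It *closes* at $t_\ell$, where $\ell>k$ is least with $i\notin A_\ell$. It *covers* epochs $k,\dots,\ell-1$. Episodes have three properties.

*(E1) When $(i,k)$ opens, process $i$ has age at most $a_k$.* This holds at time $t_k$ because $i\notin A_k$, and condition (b) applies before the age can exceed $a_k$.

*(E2) Each epoch is covered by at most $N$ episodes, all of different processes.* If $(i,k')$ covers epoch $k$, then $k'$ is the largest index up to $k$ with $i\notin A_{k'}$. So each process contributes at most one episode. Those with $k'<k$ have $i\in A_k$, which allows at most $r+3$. Among those with $k'=k$, at most one opens by (a), and at most $r+3$ open by (c). At most seven open by (b), since each such process has age above $2^{k-2}$ at time $t_{k+1}<2^{k+1}$.

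*(E3) Suppose $\pi^*$ first succeeds at time $t\in(t_k,t_{k+1}]$, through process $i$. Then an episode of $i$ covers epoch $k$ and opens by time $t$.* If $i\notin A_k$, this follows from (a). Otherwise, take the largest $k'<k$ with $i\notin A_{k'}$. By (c), the episode $(i,k')$ opens by $t_{k'+1}$, and it covers epoch $k$.

We call the episode in (E3) *winning*. A successful run has exactly one winning episode.

We next bound the values of $\bar h$ at the openings. By Equation 3, from time $t_k$ onward the quantity

$$\bar h_i^{y_k}(s_i(t))-\bar\lambda(y_k)\cdot(\text{number of computations given to }i\text{ since }t_k)$$

is a supermartingale. Stop it at $\min\{\tau_{ik},t_{k+1}\}$ and sum over $i\notin A_k$. Epoch $k$ contains at most $2^k$ computations, and $2^k\bar\lambda(y_k)=32\bar\Delta(y_k)$. Using $\bar h\ge0$ and Equation 4, we obtain

$$\mathbb E\sum_{\text{episodes }(i,k)}\bar h_i^{y_k}(s_i(\tau_{ik}))\le\sum_{k<L}\mathbb E\big[Y_k+32\bar\Delta(y_k)\big]\le(36\eta+68)\mathcal A.\tag{5}$$

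**Step 3: Keeping disjoint episodes.** Let $p=1/\max\{L,2N\}$. Give each process an independent coin $\xi_i$ that equals $1$ with probability $pL$. An episode $(i,k)$ is *selected* if $i$ has class $k$ and $\xi_i=1$. Given the run, each episode is selected with probability $p$, independently for different processes.

The *rivals* of $(i,k)$ are the other episodes that cover epoch $k$ and open no later than $\tau_{ik}$. An episode is *kept* if it is selected and none of its rivals is selected.

By (E2), given the run, each episode is kept with probability at least $p(1-Np)\ge p/2$. Hence

$$\Pr[\text{a winning episode exists and is kept}]\ge\frac p2\,\mathrm{OPT}.\tag{6}$$

Kept episodes cover disjoint sets of epochs. To see this, take two episodes that share an epoch. Order them by first epoch, and then by opening time. The earlier one is a rival of the later one, so they cannot both be kept.

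Moreover, for fixed $x$ and $\xi$, whether $(i,k)$ is kept is determined by the run up to time $\tau_{ik}$. Indeed, its rivals from earlier epochs are known at $t_k$, and its other rivals have opened by $\tau_{ik}$.

**Step 4: Charging the kept episodes.** Fix $x$ and $\xi$, and put $g_k=G_k(y_k)$. On every run,

$$\mathrm{ALG}\ge g_0\ge g_1\ge\dots\ge g_L=0 .$$

By Equation 1, $V(i,s_i(t),z(t))$ is a supermartingale under $\pi^*$ for each $i$. The second term of that equation covers steps in which $i$ receives no computation, and the third covers the other steps. When $i$ is timely, its value is $1$ and cannot increase.

Let $e=(i,k)$ be a kept episode that closes at $t_\ell$. Let $V_e^{\rm open}$ be the value of this supermartingale at $\tau_{ik}$. Let $V_e^{\rm end}$ be its value at the first time $t\ge\tau_{ik}$ at which $i$ is timely or $t=t_\ell$. Being kept is determined at the opening, so optional stopping gives

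$$\mathbb E\sum_{e\text{ kept}}V_e^{\rm end}\le\mathbb E\sum_{e\text{ kept}}V_e^{\rm open}.\tag{7}$$

Process $i$ has class $k$. If we stop because $i$ is timely, then $V_e^{\rm end}=1$, and this is the case whenever $e$ is winning. Otherwise, the option of discarding the rest of class $k$ gives $V_e^{\rm end}\ge G_k(y_\ell)\ge g_\ell$. In both cases,

$$\mathbf 1[e\text{ winning}]\le V_e^{\rm end}-g_\ell+\mathrm{ALG}\cdot\mathbf 1[e\text{ winning}].\tag{8}$$

At the opening, the agent's position is reachable from $y_k$. Monotonicity along moves, (E1), and $\varphi\le h$ give

$$V_e^{\rm open}\le V(i,s_i(\tau_{ik}),y_k)\le g_k+4\Delta(y_k)+h_i^{y_k}(s_i(\tau_{ik})).\tag{9}$$

Sum Equation 8 over the kept episodes, take expectations, and apply Equations 7 and 9. Three of the resulting sums are bounded on every run:

- The terms $g_k-g_\ell$ total at most $\mathrm{ALG}$, because kept episodes are disjoint.
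- The terms $4\Delta(y_k)$ total at most $4\,\mathrm{ALG}$, by disjointness and Equation 2.
- The last terms of Equation 8 total at most $\mathrm{ALG}$, because at most one episode wins.

Consequently,

$$\Pr[\text{a winning episode exists and is kept}\mid x,\xi]\le6\,\mathrm{ALG}+\mathbb E\Big[\sum_{\text{episodes }(i,k)}\xi_i\,h_i^{y_k}(s_i(\tau_{ik}))\ \Big|\ x,\xi\Big].$$

**Step 5: Averaging over the order.** The run and its episodes are independent of $x$ and $\xi$. Averaging over $x$ and $\xi$ therefore replaces $\xi_ih_i^{y_k}$ by $pL\,\bar h_i^{y_k}$. Equations 5 and 6 now give

$$\frac p2\,\mathrm{OPT}\le\big(6+pL(36\eta+68)\big)\mathcal A,$$

that is,

$$\mathrm{OPT}\le\big(12\max\{L,2N\}+(72\eta+136)L\big)\mathcal A .$$

Since $L=O(\log T)$ and $N=O(L+\log m/\log\eta)$, the main inequality follows. Taking $\eta=2$ gives the ratio $O(\log(mT))$. When $\log T\le(\log m)^{1-\varepsilon}$, taking $\eta=\max\{2,(\log m)^{\varepsilon/2}\}$ gives $O(\log m/\log\log m)$. ∎

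### Proof of Corollary 5

Apply Theorem 4 to the formulation in Section 3, in which $m\le nT+1$. ∎

### Proof of Theorem 6

Suppose an algorithm achieves ratio $\rho(m)=o(\log m/\log\log m)$ with the stated speed-up. Fix a large constant $g$, and take an $m$-vertex bipartite graph from Theorem 1, with sides $U$ and $W$. Add isolated vertices so that $|W|=m$. Set

$$\ell=\lceil\log m\rceil,\qquad\sigma=\ell^c,\qquad R=\sigma\ell,\qquad q=2R^2,\qquad k=\Big\lfloor\frac{\gamma\log m}{2\sqrt g\,\log q}\Big\rfloor .$$

Then $k=\Theta(\log m/\log\log m)$, and $1\le k<\ell$ for large $m$. Give each edge $uw$ an independent uniform label $f(uw)\in\{1,\dots,q\}$. These edge labels are part of the instance.

**The instance.** The horizon is $T=\ell+\ell R$. Layers $0,\dots,\ell-1$ form a single path. The next move chooses one of $m$ branches, indexed by $w\in W$. Each branch is a path that continues to layer $T$.

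There is one process for each $u\in U$. Its first computation reveals a uniform label $a_u\in\{1,\dots,q\}$. It then needs $R$ further computations. The last of these produces a plan with probability $1/k$, and otherwise the process fails permanently.

Say that $u$ *matches* $w$ if $a_u$ has been revealed, $uw$ is an edge, and $f(uw)=a_u$. The timely set of the plan of $u$ consists of the initial path and the branches that $u$ matches. All other timely sets are empty.

The instance has size $m^{O(1)}$. At speed $\sigma$, at most $R$ computations precede the choice of branch, so no process finishes before that choice. At most $\sigma T\le q$ computations occur in total.

**If the graph contains $K_{b,b}$ with $b\ge m^{\gamma/\sqrt g}$.** Choose $k$ vertices on the $U$ side of the biclique. They have $q^k\le\sqrt b$ possible label vectors. The probability, over $f$, that some vector is matched by none of the $b$ vertices on the other side is at most

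$$q^k(1-q^{-k})^b\le\sqrt b\,e^{-\sqrt b}=o(1).$$

Suppose every vector is matched. A unit-speed agent can reveal the $k$ labels, take a branch that all $k$ processes match, and run them all to completion. Hence $\mathrm{OPT}\ge1-(1-1/k)^k>1/2$.

**If the graph contains no $K_{g,g}$.** Fix any $f$ and any policy of speed $\sigma$. Let $X$ be the number of processes that match the chosen branch at the end of the run. Only these processes can succeed, and each final computation occurs after the branch is chosen. So the success probability is at most $\mathbb E[X]/k$.

Labels revealed after the choice contribute at most $\sigma T/q\le1$ to $\mathbb E[X]$.

Number the at most $R$ revelations made before the choice, and fix indices $j_1<\dots<j_{2g+1}$. Condition on the history through revelation $j_g$. The processes revealed at $j_1,\dots,j_g$ have fewer than $g$ common neighbors. For each such neighbor, the processes revealed at the remaining $g+1$ indices all match it with probability at most $q^{-(g+1)}$.

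By a union bound, the probability that some branch has more than $2g$ matches before the choice is at most

$$R^{2g+1}\cdot g\cdot q^{-(g+1)}\le g/R .$$

No branch has more than $R$ matches at that time. These labels therefore contribute at most $2g+g$ to $\mathbb E[X]$. The success probability is at most $(3g+1)/k$.

**Distinguishing the cases.** In the first case, the assumed algorithm succeeds with probability at least $1/(2\rho(m))$. Since $\rho(m)=o(k)$, this exceeds $(3g+4)/k$ for large $m$. Simulating the algorithm $m$ times estimates its success probability to within $1/k$, with probability $1-o(1)$. This separates the two cases.

Together with Theorem 1 and a constant number of repetitions, we have solved the gap problem for 3CNF formulas in time $m^{O(1)}=2^{O(\nu/\sqrt g)}$. The constant in the exponent does not depend on $g$. For sufficiently large $g$, this contradicts Gap-ETH. ∎

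### Proof of Theorem 7

Take $g$ groups of $k$ processes, so that $n=gk$, and put $\theta=g^{-1/k}$. Every process in group $j$ has prefix $(a,b_j)$, where $a$ lasts $n$ time units and $b_j$ lasts $kn$. Every induced deadline is $T=(k+1)n$. Thus any waiting makes success impossible, and the agent must choose a group at time $n$.

The first computation of a process reveals whether it is *promising*, which has probability $\theta$. A promising process terminates on its $(n+1)$st computation with probability $1/k$. In every other case the process does not terminate within the horizon. In particular, no process terminates before the group is chosen.

Consider the policy that tests every process while executing $a$. With probability $1-(1-1/g)^g\ge1-1/e$, some group is entirely promising. The policy chooses such a group and gives each member $n$ more computations. Hence $\mathrm{OPT}\ge(1-1/e)^2$.

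A fixed initiation function chooses the group in advance. Its success probability is at most $k\cdot\theta/k=\theta$, however it allocates computation. Taking $k=1$ gives $\theta=1/n$ and proves the first part.

A one-pass policy holds at most one started process at time $n$. That process succeeds with conditional probability at most $1/k$. Every other member of the chosen group is discarded or unstarted, and together they contribute at most $\theta$.

Now take $g=k^k$, so that $\theta=1/k$. Every one-pass policy succeeds with probability at most $2/k$. Since $\log(nT)=\Theta(k\log k)$, this proves the second part. ∎
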